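# Node-Differentially Private Estimation of Betti Numbers and Other Statistics with Subadditive Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalemaj, Raskhodnikova, Smith, and Tsourakakis showed that the number of connected components can be released with node-differential privacy, in polynomial time, with error governed by its down-sensitivity. For general statistics, the known algorithms with such a guarantee take superpolynomial time. We give a structural condition that restores efficiency: the influence of each node should be bounded by a computable quantity that satisfies a subadditivity inequality of constant order. The condition covers signed sums over node sets of constant size, monotone submodular functions of the edges, and Betti numbers of any fixed dimension.

In particular, fix $k$ and let $n$ be a public bound on the number of nodes. For $(\ln\ln n)^2/\ln n\le\varepsilon\le1$, we give a polynomial-time $\varepsilon$-node-private algorithm for the Betti numbers $\beta_0,\dots,\beta_k$ of the clique complex of a graph. With probability $1-o(1)$, its error is $O(\ln\ln n/\varepsilon)$ times the down-sensitivity of the vector $(\beta_0,\dots,\beta_k)$, and this factor is optimal. For smaller $\varepsilon$, our general algorithm pays either a factor $2^{\widetilde O(1/\varepsilon)}$ in time or a power of $1/\varepsilon$ in error. We prove that, in the oracle model and for order at least 2, one of these costs is unavoidable.

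## 1 Introduction

The number of connected components is the first of a sequence of invariants, the *Betti numbers*. Fill in each clique of a graph with a simplex. In the resulting *clique complex*, $\beta_0$ counts components, $\beta_1$ counts independent cycles that are not filled by triangles, and $\beta_k$ counts $k$-dimensional holes. These are the basic summaries in topological analysis of networks and point clouds [EH10].

We study the release of such statistics under *node-differential privacy* [DMNS06, BBDS13, KNRS13, CZ13], which hides a person together with all of that person's relationships. A *database* $G$ has a finite node set $V$, and each $S\subseteq V$ induces a database $G[S]$. Graphs, hypergraphs, simplicial complexes and point sets all fit this description. The databases $G$ and $G[V\setminus\{v\}]$ are *neighbors*. When $G$ is understood, we write $f(S)$ for $f(G[S])$, and we write $S+v$ and $S-v$ for insertion and deletion.

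**Instance-based accuracy.** One node adjacent to everything makes a clique complex contractible. No private algorithm can therefore be accurate on all graphs, and the error has to depend on the input. We use the following standard benchmark.

**Definition 1.1 (Down-sensitivity [CZ13, RS16]).** For a statistic $f$ with values in $\mathbb R^d$,
$$DS_f(G)=\max_{v\in V,\ S\subseteq V-v}\|f(S+v)-f(S)\|_1 .$$

**Background on efficient algorithms.** If running time is ignored, error close to $DS_f(G)/\varepsilon$ is attainable for every real-valued statistic of bounded range [RS16, CD20, LRSS25]. For a range of size $N$, the general algorithm of Linder, Raskhodnikova, Smith, and Steinke [LRSS25] evaluates $f$ on $n^{O(\log N/\varepsilon)}$ subsets. They also prove a matching lower bound for algorithms that must be private for every $f$.

Polynomial-time algorithms have been built from linear programs tailored to the statistic. Chen and Zhou [CZ13] handled subgraph counts. Kalemaj, Raskhodnikova, Smith, and Tsourakakis [KRST23] handled $\beta_0$ by passing to the size of a spanning forest, which is monotone, and optimizing over the forest polytope.

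That route does not extend directly to $\beta_k$. One can write $\beta_k$ as a number of faces minus the ranks of two boundary matrices, but these monotone terms can be far more sensitive than $\beta_k$ itself. On a complete graph, for example, each term has down-sensitivity $\Omega(n^{k-1})$, while the vector of Betti numbers has down-sensitivity 1.

**Our approach.** What makes general statistics hard is that a node may become influential only after a small hidden set of other nodes is deleted. We give an inequality which guarantees that any such influence also shows up in a random subsample. The inequality is invariant under scaling and puts no bound on the global sensitivity. Once it has been proved for a statistic, our algorithms need only oracle access.

### 1.1 Our Results

**Definition 1.2 (Node-privacy).** An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-node-private* if $\Pr[\mathcal A(G)\in E]\le e^{\varepsilon}\Pr[\mathcal A(G')\in E]+\delta$ for every event $E$ and every ordered pair of neighbors $G,G'$. If $\delta=0$, it is *$\varepsilon$-node-private*.

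**Definition 1.3 (Influence bound of order $r$).** Let $r\ge1$. An *influence bound of order $r$* for $f$ assigns a number $\lambda_v(S)\ge0$, depending only on $v$ and $G[S+v]$, to each node $v$ and each set $S\subseteq V-v$. It must satisfy two conditions in every database.

1. *(Domination)* $\|f(S+v)-f(S)\|_1\le\lambda_v(S)$.
2. *(Subadditivity)* For every partition of $S$ into possibly empty parts $P_0,\dots,P_r$,
$$\lambda_v(S)\le\sum_{I\subsetneq\{0,\dots,r\}}\lambda_v(P_I),\qquad\text{where }P_I=\bigcup_{i\in I}P_i .\tag{1}$$

We set $\Lambda(G)=\max\{1,\max_{v,S}\lambda_v(S)\}$.

Throughout, $r$ is a constant, hidden constants may depend on it, and $c=(r+1)^2+2$. Each evaluation of $f$ or $\lambda$ on an induced database counts as one step. Our main result is the following.

**Theorem 1.4 (Node-private algorithm for subadditive influence).** Let $f$ be real-valued, with an influence bound of order $r$. Let $\varepsilon\in(0,1]$, $\gamma\in(0,1/2]$ and an integer $N\ge3$ be public, and let
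$$\kappa=\frac1\varepsilon\ln\frac{\ln N}{\varepsilon\gamma}.$$
There are two $\varepsilon$-node-private algorithms with the following guarantees on $n$-node inputs. The error bounds hold with probability at least $1-\gamma$ whenever $|f(G)|\le N$.

- (a) The first has error $O(\kappa\,\Lambda(G))$ and runs in time $(2\kappa)^{O(\kappa)}\mathrm{poly}(n,\ln N)$.
- (b) The second has error $O(\kappa^{c}\Lambda(G))$ and runs in time $\mathrm{poly}(n,\ln N,\kappa)$.

Privacy holds on all databases, including those with $|f(G)|>N$. Suppose that $N=\mathrm{poly}(n)$, $\gamma=1/\ln n$ and $\varepsilon\ge(\ln\ln n)^2/\ln n$. Then $\kappa\ln(2\kappa)=O(\ln n)$, so part (a) runs in polynomial time and has error $O(\Lambda(G)\ln\ln n/\varepsilon)$.

The first step of the proof also applies to vectors.

**Theorem 1.5 (Vector-valued statistics).** Let $f$ take values in $\mathbb R^d$ and have an influence bound of order $r$. Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$ and $N\ge3$ be public, and let $\kappa_0=\frac1\varepsilon\ln\frac{\ln N}{\delta}$. There is an $(\varepsilon,\delta)$-node-private algorithm with running time $\mathrm{poly}(n,d,\ln N,\kappa_0)$ such that, if $\Lambda(G)\le N$, then with probability at least $1-\delta$,
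$$\|\mathcal A(G)-f(G)\|_\infty=O\big(\kappa_0^{c}\,\Lambda(G)\ln(2d)\big).$$

We prove both theorems with a smaller parameter in place of $\Lambda$, which involves only random subsets. Let $S_q$ be the random subset that keeps each element of $S$ independently with probability $q$. Let $\Lambda_\eta(G)$ be the least $\Delta\ge1$ such that
$$\Pr\big[\lambda_v(V_q-v)>\Delta\text{ for some }v\in V\big]\le\eta\qquad\text{for all }q\in[0,1].$$
Clearly $\Lambda_\eta\le\Lambda$. Theorem 1.4 holds with $\Lambda_\eta$ for some $\eta=2^{-O(\kappa)}$, and Theorem 1.5 holds with $\Lambda_\eta$ for some $\eta=(2\kappa_0)^{-O(1)}$.

#### 1.1.1 Our Lipschitz scores

For a scale $\Delta$, we consider the probability that a random subsample of $S$ exhibits an influence above $\Delta$. By (1), if this probability is small, then $f$ is stable on *every* set obtained from $S$ by a few deletions. A private algorithm cannot use this certificate directly, since inserting one node can destroy it. We therefore measure how many nodes must be deleted to restore it.

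We do so twice. With a low sampling rate, a fractional hitting set program gives a Lipschitz score and a rounding procedure. These prove Theorem 1.5 and reduce the range of $f$ to a short list of candidates. With sampling rate $1/2$, we then score each candidate by an exact minimization over deleted sets. Every minimizer can be assembled from large Fourier coefficients of the test, and hypercontractivity shows that there are few of those. The details are in Section 3.

#### 1.1.2 Relation to down-sensitivity

We say that $f$ *has order $r$* if $\lambda_v(S)=\|f(S+v)-f(S)\|_1$ satisfies (1). In that case $\Lambda=\max\{1,DS_f\}$, so the theorems above give down-sensitivity guarantees.

**Lemma 1.6.**

1. Every statistic $f(S)=\sum_{T\subseteq S,\,|T|\le r+1}w(G[T])$ has order $r$. The weights $w$ may be signed or vector-valued.
2. Suppose that the database consists of records, each with at most $r+1$ owners, and that $G[S]$ keeps the records whose owners all lie in $S$. Then every monotone submodular function of the set of records has order $r$.
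3. Consider *configurations*, each defined by at most $r$ nodes and in conflict with some other nodes. A configuration is *active* in $S$ if $S$ contains its defining nodes and none of its conflicting nodes. Let $f$ be a function of the active set that changes by at most 1 per configuration. Then the number of configurations active in exactly one of $S$ and $S+v$ is an influence bound of order $r$ for $f$.

Item 1 includes signed subgraph counts and unnormalized U-statistics, and the resulting bound benefits from cancellation between terms. Item 2 includes the rank of any matroid on the edges, and distinct counts over joins of constant arity. Item 3 is the setting of Clarkson and Shor [CS89], which includes Pareto-optimal points and nearest-neighbor edges.

For Betti numbers we use links. Fix $k\ge0$ and a coefficient field, either finite or $\mathbb Q$. Simplicial complexes always contain the empty face, and $\widetilde H_j$ denotes reduced homology. For a complex $\Sigma$ with vertex set $V$, put
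$$\mathrm{lk}_v[S]=\{\sigma\subseteq S:\sigma+v\in\Sigma\},\qquad b(\Sigma)=\sum_{j=-1}^{k}\dim\widetilde H_j(\Sigma).$$
Write $\beta_{\le k}=(\beta_0,\dots,\beta_k)$.

**Lemma 1.7.** On simplicial complexes, $\lambda_v(S)=b(\mathrm{lk}_v[S])$ is an influence bound of order $k+1$ for each of $\beta_0,\dots,\beta_k$. On the clique complex of a graph $G$ with at least one node, $\Lambda(G)\le DS_{\beta_{\le k}}(G)$.

The second assertion plays the role that the characterization of down-sensitivity by induced stars plays in [KRST23].

**Theorem 1.8 (Down-sensitivity guarantee for Betti numbers).** Fix $k$, let $n$ be public, and let $(\ln\ln n)^2/\ln n\le\varepsilon\le1$. There is a polynomial-time $\varepsilon$-node-private algorithm for the Betti numbers of the clique complex such that, on every graph $G$ with between $1$ and $n$ nodes, with probability $1-o(1)$,
$$\|\mathcal A(G)-\beta_{\le k}(G)\|_1\le DS_{\beta_{\le k}}(G)\cdot O\Big(\frac{\ln\ln n}{\varepsilon}\Big).$$
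For every $\varepsilon\in(0,1]$, error $DS_{\beta_{\le k}}(G)\cdot(\ln\ln n/\varepsilon)^{O(1)}$ is attainable in time $\mathrm{poly}(n,1/\varepsilon)$. Hidden constants depend on $k$.

For $k=0$ and $\varepsilon$ in the stated range, this is the down-sensitivity guarantee of [KRST23, Theorem 1.5]. That paper also has a bound in terms of the degree of a spanning forest, which we do not generalize.

The argument extends to a filtration $\Sigma^1\subseteq\dots\subseteq\Sigma^h$ of complexes on $V$, such as the Vietoris–Rips complexes of a point set at $h$ public radii.

**Corollary 1.9 (Betti curves).** Fix $k$, a public bound $n\ge3$ on $|V|$, and $\varepsilon,\delta$ as in Theorem 1.5. Let $B^*$ be the largest total number of bars, in dimensions $-1,\dots,k$, in the barcode of a filtered link $\mathrm{lk}_v[S]$. An $(\varepsilon,\delta)$-node-private algorithm can release all the numbers $\beta_j(\Sigma^t)$, for $j\le k$ and $t\le h$, in time $\mathrm{poly}(n,h,1/\varepsilon,\ln(1/\delta))$. With probability at least $1-\delta$, the maximum error is
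$$O\Big(B^*\ln^3(2h)\cdot\Big(\frac1\varepsilon\ln\frac{\ln(nh)}{\delta}\Big)^{(k+2)^2+2}\Big).$$

Lemmas 1.6 and 1.7 and their consequences are proved in Section 4.

#### 1.1.3 Optimality of the error and the running time

A standard packing argument [HT10] shows that the factor $\ln\ln n/\varepsilon$ in Theorem 1.8 cannot be improved.

**Proposition 1.10.** Let $n$ be sufficiently large and $n^{-1/2}\le\varepsilon\le1$. For every $\varepsilon$-node-private algorithm for $\beta_0$, there is a forest $G$ with at most $n$ nodes on which, with probability at least $1/2$, the error exceeds $DS_{\beta_{\le k}}(G)\ln\ln n/(8\varepsilon)$.

The two parts of Theorem 1.4 cannot be combined into one algorithm with the better guarantee of each.

**Theorem 1.11 (Query lower bound).** Let $r\ge2$, $\Gamma\ge1$ and $\varepsilon\in(0,1]$. There is an $n=\mathrm{poly}(\Gamma/\varepsilon)$ with the following property. Suppose that an algorithm queries $f$ and $\lambda$ on subsets of its input and is $\varepsilon$-node-private whenever $\lambda$ is an influence bound of order $r$ for $f$. Suppose also that its error is at most $\Gamma/\varepsilon$ with probability at least $0.9$ whenever $|V|\le n$, $|f(G)|\le n$ and $\Lambda(G)=1$. Then its worst-case number of queries on $n$ nodes is at least
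$$\tfrac15\exp\big(\Omega(\Gamma^{-1/(r-1)}/\varepsilon)\big).$$

Thus error $\widetilde O(\Lambda/\varepsilon)$ requires $2^{\widetilde\Omega(1/\varepsilon)}$ queries, which matches part (a) up to logarithmic factors in the exponent. With $\mathrm{poly}(n,1/\varepsilon)$ queries the error must be $\widetilde\Omega(\varepsilon^{-r})$, so the exponent in part (b) has to grow with $r$. This lower bound concerns the general oracle model, not Betti numbers in particular.

#### 1.1.4 Performance on random geometric complexes

The *Čech complex* of radius $\rho$ of a point set consists of the subsets whose closed $\rho$-balls have a common point.

**Proposition 1.12.** Fix $k$, a dimension $a$ and a constant $C$. Draw $n$ independent points from a density $\phi$ on $\mathbb R^a$ such that $\phi(x)\le C\phi(y)$ whenever $|x-y|\le4\rho$. With probability $1-o(1)$, the influence bound of Lemma 1.7 satisfies $\Lambda_{1/n}=O(\ln^{k+1}n)$ on their Čech complex of radius $\rho$.

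For fixed $\varepsilon$, our algorithm therefore estimates $\beta_0,\dots,\beta_k$ of these complexes with polylogarithmic error, without knowing $\phi$. One example is $\phi(x)\propto(1+|x|)^{-\alpha}$ with $\alpha>a$ and $\rho=1$. There a constant fraction of the points form a single simplex, so the maximum degree is $\Omega(n)$. The proof is in Appendix A.

### 1.2 Prior Work on Private Graph Analysis and Black-Box Evaluation

Most node-private algorithms use Lipschitz extensions or projections to graphs of bounded degree [BBDS13, KNRS13, JSW24, ASSSU26]. Efficient down-sensitivity guarantees are known for subgraph counts and nonnegative sums over joins [CZ13, RS16, DFYTM22], for several further aggregates [FDY22], and for $\beta_0$ [KRST23]. To our knowledge, none was known for higher Betti numbers. Kang et al. [KKSA24] privately release persistence diagrams of a smoothed distance function in bottleneck distance, which is a different objective from additive error in Betti numbers.

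General algorithms appear in [CD20, FDY22, KL23, LRSS25], and vector-valued functions are studied in [AAS26]. The error in [FDY22, LRSS25] depends only on subsets close to the input, which is a finer benchmark than Definition 1.1. For general functions, however, those algorithms search all such subsets. Our notion of a safe set is a sampled version of the stable subsets of Kohli and Laskowski [KL23]. Our hard instance adapts the planted construction of [LRSS25]; see also [SS25, BLMS26].

Subsample-and-aggregate and its refinements [NRS07, SS25, BLMS26] estimate the value of a statistic on subsamples. We use subsamples only to certify stability, and we estimate the value on the whole input. The comparison in Lemma 3.1(1) is also used by Brown et al. [BLMS26].

We borrow several other ideas. Sampling in order to avoid a small unknown set comes from Clarkson and Shor [CS89]. Privately testing stability comes from Dwork and Lei [DL09], and rounding a fractional node deletion comes from Blocki et al. [BBDS13]. The Mayer–Vietoris inequality in Section 4 is classical; see [BPR06].

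## 2 Preliminaries

We use the Laplace mechanism, adaptive composition, post-processing and group privacy as in [DR14], and we assume exact sampling from the Laplace distribution. A real function of databases is *$a$-Lipschitz* if it differs by at most $a$ on neighbors. We write $x_+=\max\{x,0\}$ and $y(U)=\sum_{v\in U}y_v$.

**Lemma 2.1 (Sparse vector [DR14, Section 3.6]).** Let $K\ge128\ln(2J/\zeta)/\varepsilon$. Given $t_1,\dots,t_J$, the procedure $\mathsf{First}$ draws one threshold $K/2+\mathrm{Lap}(8/\varepsilon)$. It returns the first $i$ for which $t_i+\mathrm{Lap}(16/\varepsilon)$ is below the threshold, or $\bot$ if there is none.

1. Changing every $t_i$ by at most 4 changes each output probability by a factor of at most $e^\varepsilon$.
2. With probability at least $1-\zeta$, it neither returns an index with $t_i>3K/4$ nor passes over an index with $t_i\le K/4$.

The next two facts are folklore.

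**Lemma 2.2.** Let $\varepsilon\le1$.

1. Suppose that an algorithm first draws a sample, which is *good* for its input with probability at least $1-\zeta$. Suppose that for any neighbors, and any good sample for each, the conditional output distributions satisfy the $(\varepsilon,\zeta)$ privacy inequality. Then the algorithm is $(\varepsilon,5\zeta)$-node-private.
2. Suppose that an $(\varepsilon,\delta)$-node-private algorithm has outputs in a public set of size $Q$, and that $\delta\le\varepsilon\gamma/Q$. Replacing its output by a uniform one with probability $\gamma$ makes it $\varepsilon$-node-private.

*Proof.* For Item 1, fix an event $E$. Let $a$ be the supremum of its conditional probability over good samples for $G$, and let $a'$ be the infimum over good samples for $G'$. Then $\Pr[\mathcal A(G)\in E]\le a+\zeta$, $a\le e^\varepsilon a'+\zeta$, and $a'\le\Pr[\mathcal A(G')\in E]+\zeta$. For Item 2, apply $\delta+\gamma/Q\le e^\varepsilon\gamma/Q$ to each output. ∎

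For a function $g$ on the subsets of an $n$-element set, let $\widehat g(T)=\mathbb E[g(U)(-1)^{|T\cap U|}]$, where $U$ is uniform.

**Lemma 2.3 (Fourier tools).**

1. *(Hypercontractivity; see [O'D14, Chapter 9].)* For $\rho\in[0,1]$, we have $\sum_T\rho^{|T|}\widehat g(T)^2\le\|g\|_{1+\rho}^2$.
2. *([GL89, KM93]; see [O'D14, Section 3.5].)* Suppose that a query at $U$ returns an independent value in $[0,2]$ with mean $g(U)$. In time $\mathrm{poly}(n,1/\xi,\ln(1/\zeta))$, with probability at least $1-\zeta$, one can compute a list containing every $T$ with $|\widehat g(T)|\ge\xi$ and estimate each listed coefficient to within $\xi$.

Item 2 is usually stated for exact queries. Its algorithm only averages quantities of the form $\pm g(U)$ and $\pm g(U)g(U')$. Independent unbiased evaluations keep these quantities bounded and preserve their expectations, so the same proof applies.

## 3 Lipschitz Scores for Statistics with Subadditive Influence

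This section proves Theorems 1.4 and 1.5. Fix $f$ and an influence bound $\lambda$ of order $r$.

### 3.1 A Sampling Test for Stability

For a rate $p\in(0,1/2]$, let
$$j=\lceil(r+1)\ln(1/p)\rceil,\qquad A=A(p)=2^{(r+1)j}\le2^{r+1}p^{-(r+1)^2\ln2}.$$
The randomized test $B_\Delta(U)\in\{0,1\}$ works as follows.

1. Draw independent uniformly random proper subsets $I_1,\dots,I_j$ of $\{0,\dots,r\}$. Let $q=\prod_i\frac{|I_i|}{r+1}$, so that $q\le(\frac r{r+1})^j\le p$.
2. Draw $R=U_{q/p}$.
3. Return 1 if and only if $\lambda_v(R-v)>\Delta$ for some $v\in U$.

The test depends only on $G[U]$. Define
$$\mu_\Delta(S)=\Pr[B_\Delta(S_p)=1].$$
We call $S$ *safe to depth $\ell$ at scale $\Delta$* if $\mu_\Delta(S)<\frac pA(1-p)^\ell$.

**Lemma 3.1 (Properties of the test).**

1. For every $u\in S$, we have $\mu_\Delta(S-u)\le\mu_\Delta(S)/(1-p)$.
2. If $S$ is safe to depth $\ell$ at scale $\Delta$, then $\|f(S)-f(T)\|_1\le A\Delta|S\setminus T|$ for all $T\subseteq S$ with $|S\setminus T|\le\ell+1$.
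3. If $\Delta\ge\Lambda_\eta(G)$, then $\mu_\Delta(V)\le\eta$.

*Proof.* The sample $S_p$ avoids $u$ with probability $1-p$, and conditioned on this it is distributed as $(S-u)_p$. This gives Item 1. If $U=V_p$, then given $q$ the set $R$ is distributed as $V_q$. This gives Item 3.

For Item 2, we first show that
$$\lambda_v(S-v)>A\Delta\ \text{ for some }v\in S\quad\Longrightarrow\quad\mu_\Delta(S)\ge p/A.\tag{2}$$
Let $R_0=S-v$. In round $i$, color the nodes of $R_{i-1}$ independently and uniformly with $0,\dots,r$, and let $R_i$ consist of the nodes whose color lies in $I_i$. By (1), for every coloring, at least one of the $2^{r+1}-1$ choices of $I_i$ gives
$$\lambda_v(R_i)\ge2^{-(r+1)}\lambda_v(R_{i-1}).$$
With probability at least $1/A$, this happens in all $j$ rounds, and then $\lambda_v(R_j)>\Delta$.

Given $I_1,\dots,I_j$, the set $R_j$ is distributed as $(S-v)_q$. So is the set $R-v$ in the test $B_\Delta(S_p)$. The event $v\in S_p$ has probability $p$ and is independent of $(q,R-v)$. This proves (2).

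Now delete the nodes of $S\setminus T$ one at a time. By Item 1, every set from which we delete a node has $\mu_\Delta<p/A$. By (2) and domination, each deletion changes $f$ by at most $A\Delta$. ∎

### 3.2 A Coarse Estimate from a Linear Program

Let $\mathcal D=\{1,2,4,\dots,2^{\lceil\log_2N\rceil}\}$, $J=|\mathcal D|$ and $\zeta=\delta/5$. In this subsection,
$$K=\Big\lceil\frac{256}{\varepsilon}\ln\frac{2J}{\zeta}\Big\rceil,\quad p=\frac1{16K},\quad A=A(p),\quad L=\Big\lceil4\ln\frac{3A}{p}\Big\rceil,\quad W=\big\lceil2(K+1)e^{L/2}\big\rceil.$$
Thus $K=O(\kappa_0)$, $AL=O(K^{(r+1)^2})$ and $W=K^{O(1)}$.

For $y\in[0,1]^V$ and $U=V_p$, let
$$\Phi_{\Delta,V}(y)=y(V)+W\cdot\mathbb E\big[B_\Delta(U)\,(1-y(U))_+\big],\qquad\tau_\Delta(G)=\min\Big\{K,\ \min_y\Phi_{\Delta,V}(y)\Big\}.$$
The vector $y$ is a fractional deletion. The second term of $\Phi$ charges it for failing to hit the samples on which the test returns 1.

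**Lemma 3.2.** The function $\tau_\Delta$ is 1-Lipschitz.

*Proof.* Let $G,G'$ be neighbors with node sets $V$ and $V+v$. Extend a vector $y$ on $V$ by $y_v=1$. Samples containing $v$ then contribute nothing, so $\tau_\Delta(G')\le\tau_\Delta(G)+1$.

Conversely, keeping only the samples that avoid $v$ gives $\Phi_{\Delta,V+v}(y)\ge(1-p)\Phi_{\Delta,V}(y|_V)$. Hence $\tau_\Delta(G')\ge(1-p)\tau_\Delta(G)\ge\tau_\Delta(G)-pK$, and $pK\le1$. ∎

**Lemma 3.3 (Rounding).** Suppose that $y(V)\le K$ and $\Phi_{\Delta,V}(y)\le K+1$. Let $H=\{v:y_v\le1/L\}$. Then $|V\setminus H|\le KL$, and $H$ is safe to depth $KL$ at scale $\Delta$.

*Proof.* The size bound follows from $y(V)\le K$. For $U=H_p$,
$$\mu_\Delta(H)\le\Pr[y(U)\ge1/2]+2\,\mathbb E\big[B_\Delta(U)(1-y(U))_+\big].$$
Since $Ly_v\le1$ on $H$ and $e^x-1\le2x$ on $[0,1]$, we have $\mathbb E[e^{Ly(U)}]\le e^{2pLK}=e^{L/8}$. By Markov's inequality, the first term is at most $e^{-3L/8}$.

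The sample $V_p$ lies inside $H$ with probability at least $(1-p)^{KL}\ge e^{-L/8}$, and conditioned on this it is distributed as $H_p$. So the second term is at most $2e^{L/8}(K+1)/W\le e^{-3L/8}$. Finally, the choice of $L$ gives
$$2e^{-3L/8}\le\frac{2p}{3A}\,e^{-L/8}<\frac pA(1-p)^{KL}.\tag{3}$$
Hence $H$ is safe to depth $KL$. ∎

**Algorithm 1 (Coarse estimate).**

1. For each $\Delta\in\mathcal D$, draw $m$ independent pairs $(U,B_\Delta(U))$ with $U=V_p$. Replace the expectation in $\Phi_{\Delta,V}$ by the sample average to obtain $\widehat\Phi_\Delta$.
2. Find a minimizer $y^\Delta$ of $\widehat\Phi_\Delta$ by linear programming. Let $t_\Delta=\min\{K,\widehat\Phi_\Delta(y^\Delta)\}$.
3. Run $\mathsf{First}$ with parameters $\varepsilon/2$ and $K$ on the numbers $t_\Delta$, in increasing order of $\Delta$. If it returns $\bot$, output 0.
4. For the selected $\Delta$, let $H=\{v:y^\Delta_v\le1/L\}$. Output $f(H)$ plus independent $\mathrm{Lap}(2A\Delta(2KL+1)/\varepsilon)$ noise in each coordinate.

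*Proof of Theorem 1.5.* Call the sample *good* if $|\widehat\Phi_\Delta(y)-\Phi_{\Delta,V}(y)|\le1$ for all $\Delta$ and $y$. Each term $WB_\Delta(U)(1-y(U))_+$ lies in $[0,W]$ and is $nW$-Lipschitz in $y$ for the $\ell_\infty$ norm. It therefore suffices to have error at most $1/2$ on a grid of spacing $1/(4nW)$. By Hoeffding's inequality and a union bound, some
$$m=O\big(W^2(n\ln(4nW+2)+\ln(J/\zeta))\big)$$
makes the sample good with probability at least $1-\zeta$. This gives the stated running time.

*Privacy.* Fix neighbors $G,G'$ and a good sample for each, and mark quantities for $G'$ with a prime. By Lemma 3.2, $|t_\Delta-t'_\Delta|\le3$. So the probability of each outcome of Step 3 differs by a factor of at most $e^{\varepsilon/2}$.

Except with probability $\zeta$, the run on $G$ selects either $\bot$ or a scale with $t_\Delta\le3K/4$. At such a scale, both $t_\Delta$ and $t'_\Delta$ are less than $K$, so Lemma 3.3 applies to both $H$ and $H'$. One of the sets $H\setminus H'$ and $H'\setminus H$ has at most $KL$ elements, and the other has at most $KL+1$. Applying Lemma 3.1(2) twice with $T=H\cap H'$ gives
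$$\|f(H)-f(H')\|_1\le A\Delta(2KL+1).$$
Thus Step 4 contributes another factor of at most $e^{\varepsilon/2}$. The conditional output distributions satisfy the $(\varepsilon,\zeta)$ inequality, and Lemma 2.2(1) gives $(\varepsilon,\delta)$-node-privacy.

*Accuracy.* Let $\eta=1/W$ and assume that $\Lambda_\eta(G)\le N$. Let $\Delta^*$ be the least element of $\mathcal D$ that is at least $\Lambda_\eta(G)$, so $\Delta^*\le2\Lambda_\eta(G)$. By Lemma 3.1(3), $\mu_{\Delta^*}(V)\le1/W$. Taking $y=0$ shows that $t_{\Delta^*}\le2$ for a good sample. Hence, except with probability $2\zeta$, Step 3 selects some $\Delta\le\Delta^*$ with $t_\Delta\le3K/4$, and then $|V\setminus H|\le KL$.

Since $1/W\le e^{-3L/8}$, inequality (3) shows that $V$ is safe to depth $KL$ at scale $\Delta^*$. So $\|f(H)-f(V)\|_1\le A\Delta^*KL$. Except with probability $\zeta$, every noise coordinate is at most $\ln(d/\zeta)$ times its scale in absolute value. The total error is $O(ALK^2\Delta^*\ln(2d))=O(\kappa_0^c\Lambda_\eta(G)\ln(2d))$. ∎

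### 3.3 A Score That Loses Only a Constant Factor

The factor $A$ above is large because the sampling rate is small. In this subsection we take $p=1/2$, so that $A=A(1/2)=2^{O(r^2)}$ is a constant. Let $K\ge2$ be an integer and let $M=2K+2+\log_2A$.

Suppose that $f$ is real-valued. For a scale $\Delta$ and a candidate answer $z$, define
$$\nu(S)=\mu_\Delta(S)+2^{-M},\qquad\psi(S)=\log_2\big(2^M\nu(S)\big)+\frac{|f(S)-z|}{A\Delta},$$
$$s_{\Delta,z}(G)=\min\Big\{K,\ \min_{X\subseteq V}\big(\psi(V\setminus X)+2|X|\big)\Big\}.$$
Both terms of $\psi$ are nonnegative. So $\psi(S)<K$ implies $\nu(S)<2^{K-M}$. Also, $2^{K+1-M}=\frac1{2A}2^{-K}$, and therefore
$$\nu(S)<2^{K+1-M}\quad\Longrightarrow\quad S\text{ is safe to depth }K\text{ at scale }\Delta.\tag{4}$$

**Lemma 3.4.** The score $s=s_{\Delta,z}$ is 2-Lipschitz.

*Proof.* Let $G,G'$ be neighbors with node sets $V$ and $V+v$. Adding $v$ to the deleted set shows that $s(G')\le s(G)+2$.

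For the other direction, we may assume that $s(G')<K$. Let $X$ attain $s(G')$, and let $S=(V+v)\setminus X$. If $v\in X$, then $X-v$ shows that $s(G)\le s(G')$. Otherwise $v\in S$. Lemma 3.1(1) gives $\nu(S-v)\le2\nu(S)$. By (4) and Lemma 3.1(2), $|f(S-v)-f(S)|\le A\Delta$. Hence $\psi(S-v)\le\psi(S)+2$, and $X$ shows that $s(G)\le s(G')+2$. ∎

Computing the score from its definition takes $n^{O(K)}$ steps. The next lemma removes $n$ from the base.

**Lemma 3.5.** In time $K^{O(K)}\mathrm{poly}(n,\ln(1/\zeta))$, one can compute a number that is within 1 of $s_{\Delta,z}(G)$ with probability at least $1-\zeta$.

*Proof.* Call $X$ *critical* if $|X|\le K$ and $\nu(V\setminus Y)\ge2\nu(V\setminus X)$ for every $Y\subsetneq X$.

*Step 1: if $s_{\Delta,z}(G)<K$, then every minimizer $X$ is critical.* We have $|X|<K/2$ and $\nu(V\setminus X)<2^{K-M}$. Suppose that $\nu(V\setminus Y)<2\nu(V\setminus X)$ for some $Y\subsetneq X$. By (4), the set $V\setminus Y$ is safe to depth $K$. Lemma 3.1(2) then gives
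$$\psi(V\setminus Y)<\psi(V\setminus X)+1+|X\setminus Y|\le\psi(V\setminus X)+2|X\setminus Y|.$$
So $Y$ is strictly better than $X$, a contradiction.

*Step 2: critical sets are built from large Fourier coefficients.* Fix $Y\subseteq V$. On subsets of $V\setminus Y$, define $g_Y(U)=\Pr[B_\Delta(U)=1]+2^{-M}$. This function takes values in $[2^{-M},2]$, and one run of the test gives an unbiased evaluation of it. Let $a=\widehat g_Y(\emptyset)=\nu(V\setminus Y)$. For $F\subseteq V\setminus Y$, averaging the Fourier expansion over the sets that avoid $F$ gives
$$\nu(V\setminus(Y\cup F))=\sum_{T\subseteq F}\widehat g_Y(T).\tag{5}$$

Call a nonempty set $T$ *heavy for $Y$* if $|\widehat g_Y(T)|\ge a(3K)^{-|T|}$. We claim that if $X$ is critical and $Y\subsetneq X$, then some $T\subseteq X\setminus Y$ is heavy for $Y$. Otherwise, (5) would give
$$\nu(V\setminus X)\ge a-a\Big(\big(1+\tfrac1{3K}\big)^K-1\Big)\ge(2-e^{1/3})\,a>a/2,$$
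which contradicts criticality.

*Step 3: there are few large coefficients.* Let $\rho=1/M$. Since $0\le g_Y\le2$ and $a\ge2^{-M}$,
$$\|g_Y\|_{1+\rho}\le(2^\rho a)^{1/(1+\rho)}=a\,(2/a)^{1/(M+1)}\le2a.$$
By Lemma 2.3(1), $\sum_TM^{-|T|}\widehat g_Y(T)^2\le4a^2$. So, for each $i\ge1$, the number of sets $T$ of size $i$ with $|\widehat g_Y(T)|\ge\frac a2(3K)^{-i}$ is at most
$$16(9K^2M)^i\le D^i,\qquad\text{where }D=144K^2M.\tag{6}$$

*Step 4: the search.* Grow a tree of sets, starting from $Y=\emptyset$. At a set $Y$, apply Lemma 2.3(2) to $g_Y$ with $\xi=2^{-M}(3K)^{-K}/8$. Let $\tilde a$ be the resulting estimate of $a$. Create the child $Y\cup T$ for each listed nonempty $T$ such that $|Y|+|T|\le K$ and the estimated coefficient has absolute value at least $\frac34\tilde a(3K)^{-|T|}$.

Suppose that all calls succeed. For $|T|\le K$ we have $a(3K)^{-|T|}\ge8\xi$. It follows that every heavy set of permitted size is accepted, and that every accepted set satisfies $|\widehat g_Y(T)|\ge\frac a2(3K)^{-|T|}$. By Step 2, the tree contains every critical set.

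An integer $u\ge1$ has $2^{u-1}$ ordered decompositions into positive parts. By (6), the tree therefore has at most $(2D)^u$ vertices labeled by sets of size $u$. It has at most $(K+1)(2D)^K=K^{O(K)}$ vertices in all.

For each set $Y$ in the tree, $\tilde a$ is within a factor $1\pm\frac18$ of $\nu(V\setminus Y)$. One evaluation of $f$ then gives $\psi(V\setminus Y)+2|Y|$ to within 1. Return the minimum of $K$ and these estimates. By Step 1, the result is within 1 of the score.

Finally, give each call failure probability $\zeta/((K+1)(2D)^K)$, and return $K$ if the search exceeds its time bound or meets an estimate $\tilde a\le0$. ∎

### 3.4 From Scores to the Main Algorithm

Selecting among all of $[-N,N]$ would require $K=\Theta(\ln N/\varepsilon)$, which is too large for Lemma 3.5. We first use Algorithm 1 to shorten the list of candidates.

Let $\delta_1=\varepsilon\gamma/(16(2N+1))$. Let $Z$ be a public integer such that the error bound of Algorithm 1 with parameters $(\varepsilon/2,\delta_1)$ is at most $(Z-1)\Lambda_\eta(G)$. By Theorem 1.5, we can take $Z=O\big((\frac1\varepsilon\ln\frac N{\varepsilon\gamma})^c\big)$. Set
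$$Q=J(2Z+1),\qquad\zeta=\frac{\varepsilon\gamma}{80Q},\qquad K=\Big\lceil\frac{256}\varepsilon\ln\frac{2Q}\zeta\Big\rceil=O(\kappa).$$
Below, $A$ and $M$ are as in Section 3.3 for this $K$. Each call to Algorithm 1 uses its own internal parameters.

**Algorithm 2 (Node-private estimate of $f$).**

1. Run Algorithm 1 with parameters $(\varepsilon/2,\delta_1)$, and round the result to the nearest integer in $[-N,N]$. With probability $\gamma/8$, replace it by a uniform integer in that interval. Call the outcome $z_0$.
2. List the $Q$ candidates $(\Delta,z_0+i\Delta)$, for $\Delta\in\mathcal D$ and integers $|i|\le Z$, in nondecreasing order of $\Delta$.
3. Estimate all their scores by Lemma 3.5, with total failure probability $\zeta$. Select a candidate by $\mathsf{First}$ with parameters $\varepsilon/2$ and $K$. On $\bot$, take the first candidate.
4. With probability $\gamma/8$, replace the selected candidate by a uniform one. Output its second coordinate, clipped to $[-N,N]$.

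*Proof of Theorem 1.4.* We begin with part (a).

*Privacy.* Step 1 is $(\varepsilon/2)$-node-private by Theorem 1.5 and Lemma 2.2(2). Now fix $z_0$. If the estimates in Step 3 are correct on two neighbors, they differ by at most $2+1+1=4$, by Lemma 3.4. So Step 3 is $(\varepsilon/2,5\zeta)$-node-private by Lemmas 2.1 and 2.2(1). Since $5\zeta=(\varepsilon/2)(\gamma/8)/Q$, Steps 3 and 4 together are $(\varepsilon/2)$-node-private by Lemma 2.2(2). Composition gives $\varepsilon$-node-privacy.

*Accuracy.* Let $\eta$ be the smaller of $2^{-M}$ and the value $1/W$ of the call in Step 1. Then $\eta=2^{-O(\kappa)}$. If $\Lambda_\eta(G)>N$, clipping already gives the error bound. Otherwise, let $\Delta^*\le2\Lambda_\eta(G)$ be the least element of $\mathcal D$ that is at least $\Lambda_\eta(G)$.

With probability at least $1-\delta_1-2\zeta-\gamma/4\ge1-\gamma$, every subroutine succeeds and neither replacement occurs. In that case $|z_0-f(G)|\le Z\Delta^*$, so some candidate $(\Delta^*,z^*)$ has $|z^*-f(G)|\le\Delta^*$. By Lemma 3.1(3), $\mu_{\Delta^*}(V)\le2^{-M}$. Taking $X=\emptyset$ shows that this candidate has score at most 2, and hence estimated score at most $3\le K/4$.

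The selected candidate $(\Delta,z)$ therefore has $\Delta\le\Delta^*$ and score at most $3K/4+1<K$. So there is a set $X$ with
$$|X|<K/2\qquad\text{and}\qquad|f(V\setminus X)-z|<KA\Delta.$$
By (4), $V$ is safe to depth $K$ at scale $\Delta^*$, which gives $|f(V)-f(V\setminus X)|\le A\Delta^*K/2$. Hence
$$|z-f(G)|\le3AK\Lambda_\eta(G)=O(\kappa\,\Lambda_\eta(G)).$$

*Running time.* This follows from Theorem 1.5 and Lemma 3.5, since $K=O(\kappa)$ and $Q=\mathrm{poly}(\ln N,\kappa)$.

For part (b), replace Step 3 by a second run of Algorithm 1, with parameters $(\varepsilon/2,5\zeta)$, and select the candidate whose second coordinate is nearest to its output. This step is again $(\varepsilon/2,5\zeta)$-node-private, so the rest of the privacy proof is unchanged.

The second run has $\kappa_0=O(\kappa)$. Decrease $\eta$, if necessary, to the value $1/W$ of this run. Its error is then $O(\kappa^c\Lambda_\eta(G))$. Some candidate is within $\Delta^*$ of $f(G)$, so rounding at most doubles the error and adds $\Delta^*$. The failure probability is at most $\delta_1+5\zeta+\gamma/4\le\gamma$, and every step takes polynomial time. ∎

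## 4 Influence Bounds and Down-Sensitivity

Throughout this section, $P_0,\dots,P_r$ partition a set $S\subseteq V-v$, and $S^i=S\setminus P_i$. Every proof uses the same observation: a subset of $S$ with at most $r$ elements misses some part, and so lies in some $S^i$.

*Proof of Lemma 1.6.* For Item 1, let $T\subseteq S$ have at most $r$ elements, and choose a part $P_i$ that $T$ misses. Pairing $I$ with $I\triangle\{i\}$ shows that
$$\sum_{I\subseteq\{0,\dots,r\}}(-1)^{|I|}\,\mathbf 1[T\subseteq P_I]=0.\tag{7}$$
The marginal of $f$ is $f(S+v)-f(S)=\sum_{T\subseteq S,\,|T|\le r}w(G[T+v])$. By (7), the alternating sum of the marginals at the sets $P_I$ vanishes. The triangle inequality gives (1).

For Item 2, let $E(S)$ be the set of records of $G[S]$, and let $E_v(S)=E(S+v)\setminus E(S)$. Write $f(S)=g(E(S))$ and $g(F\mid F')=g(F\cup F')-g(F')$. Each record in $E_v(S)$ has at most $r$ owners besides $v$, so $E_v(S)=\bigcup_iE_v(S^i)$. Since $g$ is monotone and submodular, $g(F\mid F')$ is nonnegative, subadditive in $F$, and nonincreasing in $F'$. Therefore
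$$f(S+v)-f(S)\le\sum_ig\big(E_v(S^i)\mid E(S)\big)\le\sum_ig\big(E_v(S^i)\mid E(S^i)\big)=\sum_i\big(f(S^i+v)-f(S^i)\big).$$

For Item 3, domination is immediate. A configuration is counted by $\lambda_v(S)$ exactly when $v$ defines it or conflicts with it, its other defining nodes lie in $S$, and no node of $S$ conflicts with it. These conditions continue to hold for any $S^i$ that contains those defining nodes. So $\lambda_v(S)\le\sum_i\lambda_v(S^i)$. ∎

### 4.1 Betti Numbers

We use augmented chain complexes for reduced homology. In particular, the complex $\{\emptyset\}$ has $\dim\widetilde H_{-1}=1$, and the reduced Mayer–Vietoris sequence holds for any two subcomplexes.

*Proof of Lemma 1.7.* *Domination.* The faces of $\Sigma[S+v]$ outside $\Sigma[S]$ are the sets $\sigma+v$ with $\sigma\in\mathrm{lk}_v[S]$. The long exact sequence of this pair therefore contains
$$\widetilde H_j(\mathrm{lk}_v[S])\to H_j(\Sigma[S])\to H_j(\Sigma[S+v])\to\widetilde H_{j-1}(\mathrm{lk}_v[S]).\tag{8}$$
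For $0\le j\le k$, it follows that $|\beta_j(S+v)-\beta_j(S)|\le b(\mathrm{lk}_v[S])$.

*Subadditivity.* For any complexes $C$ and $C'$, the exact sequence
$$\widetilde H_j(C)\oplus\widetilde H_j(C')\to\widetilde H_j(C\cup C')\to\widetilde H_{j-1}(C\cap C')$$
gives $b(C\cup C')\le b(C)+b(C')+b(C\cap C')$. Apply this with $C=\bigcup_{i<r}C_i$ and $C'=C_r$, so that $C\cap C'=\bigcup_{i<r}(C_i\cap C_r)$. Induction on the number of complexes yields
$$b\Big(\bigcup_{i=0}^rC_i\Big)\le\sum_{\emptyset\ne I'\subseteq\{0,\dots,r\}}b\Big(\bigcap_{i\in I'}C_i\Big).\tag{9}$$

Now take $r=k+1$ and $C_i=\mathrm{lk}_v[S^i]$. Their union contains every face of $\mathrm{lk}_v[S]$ with at most $k+1$ vertices. It therefore contains every $j$-cycle of the link for $j\le k$, and its homology maps onto that of the link in these dimensions. So $b(\mathrm{lk}_v[S])$ is at most the left side of (9). The intersection indexed by $I'$ is $\mathrm{lk}_v[P_I]$, where $I$ is the complement of $I'$. This proves (1).

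*Clique complexes.* Let $T$ be the set of nodes in $S$ adjacent to $v$. Then $\mathrm{lk}_v[S]$ is the clique complex of $G[T]$. The clique complex of $G[T+v]$ is a cone, with Betti numbers $(1,0,\dots,0)$. Hence
$$b(\mathrm{lk}_v[S])=\|\beta_{\le k}(T+v)-\beta_{\le k}(T)\|_1\le DS_{\beta_{\le k}}(G).$$
For $T=\emptyset$, both sides of the equality are 1. Thus $DS_{\beta_{\le k}}(G)\ge1$, and $\Lambda(G)\le DS_{\beta_{\le k}}(G)$. ∎

*Proof of Theorem 1.8.* For fixed $k$, both $\beta_{\le k}$ and $\lambda$ can be computed in polynomial time by listing the cliques with at most $k+3$ nodes and using Gaussian elimination. Each $\beta_j$ with $j\le k$ is at most $n^{k+1}$.

Apply Theorem 1.4 to each coordinate, with privacy parameter $\varepsilon/(k+1)$, $N=n^{k+1}$ and $\gamma=1/\ln n$, and use Lemma 1.7. In the stated range of $\varepsilon$, we have $\kappa=O(\ln\ln n/\varepsilon)=O(\ln n/\ln\ln n)$, so part (a) gives the first claim. For every $\varepsilon\in(0,1]$, we have $\kappa=O((\ln\ln n/\varepsilon)^2)$, so part (b) gives the second. ∎

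### 4.2 Betti Curves

*Proof of Corollary 1.9.* Extend the filtration by $\Sigma^t=\Sigma^h$ for $t>h$, and let $\mathbb F$ be the coefficient field. The homology of a filtered complex is a finitely generated graded $\mathbb F[x]$-module. It is a direct sum of interval modules, called bars [ZC05], and the number of bars equals the minimum number of generators.

Over a principal ideal domain, this number does not increase when we pass to a submodule or a quotient. So, in an exact sequence of three modules, the middle one has at most as many bars as the outer two together. The proof of subadditivity in Lemma 1.7 used only this property, its special case for surjections, and additivity over direct sums. Hence (1) holds, with $r=k+1$, for the total number $\bar b_v(S)$ of bars of the filtered link in dimensions $-1,\dots,k$.

Now read (8) as a sequence of graded modules. The kernel of its middle map is a quotient of the first module, and the cokernel embeds in the last. So inserting $v$ changes the $k+1$ curves $t\mapsto\beta_j(\Sigma^t[S])$ by a signed sum of at most $2\bar b_v(S)$ indicators of intervals in total.

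We finish with the dyadic decomposition of [DNPR10, CSS11]. Give each curve the value 0 at time 0. Let $f$ list the increment of each curve over each dyadic block contained in $\{1,\dots,h\}$. An interval indicator changes at most two blocks per level, each by 1. Thus $4(1+\log_2h)\,\bar b_v(S)$ is an influence bound of order $k+1$ for $f$. It is computable in polynomial time and is at most $N=4(1+\log_2h)(n+1)^{k+1}$.

Apply Theorem 1.5 with this $N$ and $d\le2(k+1)h$. Each Betti number is a sum of at most $1+\log_2h$ coordinates of $f$, which gives the stated error. ∎

## 5 Optimality of Our Algorithms

*Proof of Proposition 1.10.* Let $m=\lfloor\ln\ln n/(2\varepsilon)\rfloor\ge\ln\ln n/(4\varepsilon)$, and let $G_0$ consist of $\lfloor n/2\rfloor$ isolated nodes. For each $i\ge1$ with $4^i\le n^{1/3}$, form $G_i$ by adding $m$ new nodes, each adjacent to its own set of $4^i+1$ old nodes. For large $n$, there are enough old nodes, and $G_i$ has at most $n$ nodes.

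The graph $G_i$ is a forest with $\beta_0(G_i)=\lfloor n/2\rfloor-m4^i$ and $DS_{\beta_{\le k}}(G_i)=4^i$. The closed intervals of radius $m4^i/2$ around the values $\beta_0(G_i)$ are pairwise disjoint.

Suppose that on every $G_i$, the output lies in the corresponding interval with probability at least $1/2$. By group privacy, the output on $G_0$ lies in each of these intervals with probability at least $e^{-\varepsilon m}/2\ge1/(2\sqrt{\ln n})$. There are $\Omega(\ln n)$ intervals, so this is impossible for large $n$. ∎

*Proof of Theorem 1.11.* Set
$$p=(32\Gamma)^{-1/(r-1)},\qquad t=\lfloor1/\varepsilon\rfloor,\qquad\theta=pt/2,\qquad n=\lceil rtp^{-r}\rceil.$$
Databases are subsets of $V=[n]$. The *null pair* is $f\equiv0$, $\lambda\equiv1$. For a set $T\subseteq V$ of size $t$, let $w(S)=\big(|S\setminus T|/(pn)\big)^r$. The *planted pair* is
$$f_T(S)=(\theta-|S\cap T|)_+\,(w(S)-1)_+,\qquad\lambda^T_v(S)=\begin{cases}\max\{1,w(S)\}&\text{if }v\in T\text{ and }|S\cap T|<\theta,\\1&\text{otherwise.}\end{cases}$$

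*The planted pair is valid.* Inserting $v\in T$ leaves $w$ unchanged. It changes $f_T$ by at most $w(S)$, and not at all if $|S\cap T|\ge\theta$. Inserting $v\notin T$ changes $f_T$ by at most $\theta rp^{-r}/n\le1$. This proves domination.

Inequality (1) is immediate if $\lambda^T_v(S)=1$. Otherwise $\lambda_v^T(S)=w(S)$, $v\in T$ and $|S\cap T|<\theta$. Then $\lambda^T_v(P_I)\ge w(P_I)$ for every $I$. The function $w$ is a polynomial of degree $r$ in the indicators of the nodes, so (7) gives $w(S)\le\sum_{I\subsetneq\{0,\dots,r\}}w(P_I)$.

*The algorithm must distinguish the two pairs.* Under the planted pair, the database $V\setminus T$ has $\Lambda=1$. Also,
$$w(V\setminus T)\ge p^{-r}(1-rt/n)\ge p^{-r}-1.$$
Since $p^{-r}\ge32$ and $t\ge1/(2\varepsilon)$,
$$n\ \ge\ f_T(V\setminus T)\ \ge\ \theta p^{-r}/2\ =\ 8\Gamma t\ \ge\ 4\Gamma/\varepsilon.$$
So the output on $V\setminus T$ exceeds $\Gamma/\varepsilon$ with probability at least $0.9$. By group privacy, the output on $V$ does so with probability at least $0.9/e>0.3$. Under the null pair, the output on $V$ does so with probability at most $0.1$.

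*Distinguishing them takes many queries.* Choose $T$ uniformly at random. A query at $S$ has different answers under the two pairs only if $|S|>pn$ and $|S\cap T|<pt/2$. For a fixed $S$, this has probability at most $e^{-pt/8}$, by the Chernoff bound for sampling without replacement.

The queries made under the null pair are independent of $T$. So, if the algorithm makes at most $Q$ queries, the two runs on $V$ with the same coins differ with probability at most $Qe^{-pt/8}$. Hence $Q\ge e^{pt/8}/5$, and $pt=\Omega(\Gamma^{-1/(r-1)}/\varepsilon)$. ∎

## 6 Conclusion

For fixed $\varepsilon$ and a polynomially bounded range, a computable influence bound of constant order is enough for polynomial-time private estimation. The error is proportional to the largest influence within the input. This extends the down-sensitivity guarantee for connected components to Betti numbers of every fixed dimension, to signed sums of constant arity, and to monotone submodular functions of the edges.

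Three questions remain open. Can the Betti numbers be released with error $\widetilde O(DS_{\beta_{\le k}}/\varepsilon)$ in time polynomial in both $n$ and $1/\varepsilon$? By Theorem 1.11, this would require more of their structure than (1). Can $\beta_k$ be released efficiently with error governed by $DS_{\beta_k}$ alone? Finally, the best exponent of $1/\varepsilon$ in Theorem 1.4(b) lies between $r$ and $(r+1)^2+2$, and we do not know its value.

## A Random Čech Complexes

*Proof of Proposition 1.12.* Fix $q\in[0,1]$ and a node $v$, and condition on the position of $v$. Let $m$ be the expected number of points of $V_q-v$ within distance $2\rho$ of $v$, over both the positions and the subsampling. Let $C'$ be a sufficiently large constant.

Suppose first that $m\le C'\ln n$. By the Chernoff bound, except with probability $n^{-7}$, the link $\mathrm{lk}_v[V_q-v]$ has $O(\ln n)$ vertices. It then has $O(\ln^{k+1}n)$ faces of dimension at most $k$, so $\lambda_v(V_q-v)=O(\ln^{k+1}n)$.

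Suppose next that $m>C'\ln n$. Cover the $\rho$-ball around $v$ by $O(1)$ balls of radius $\rho/2$ centered in it. By the assumption on $\phi$, each small ball contains $\Omega(m)$ points of $V_q-v$ in expectation. So, except with probability $n^{-7}$, each contains at least one. The $\rho$-balls around the points of $V_q-v$ then cover the $\rho$-ball around $v$.

The link is the nerve of the intersections of these balls with the ball around $v$. The intersections are closed and convex, and their union is a ball. By the nerve theorem [EH10], the link is homotopy equivalent to that union, so $\lambda_v(V_q-v)=0$.

Let $\Delta=O(\ln^{k+1}n)$ be the bound from the first case. For a fixed point set, let $\pi(q)$ be the probability over $V_q$ that $\lambda_v(V_q-v)>\Delta$ for some $v$. We have shown that $\mathbb E[\pi(q)]\le n^{-6}$ for each $q$. By Markov's inequality and a union bound, with probability $1-O(n^{-3})$ we have $\pi(q)\le1/(2n)$ at every multiple $q\in[0,1]$ of $1/(2n^2)$.

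Finally, coupling the samples gives $|\pi(q)-\pi(q')|\le n|q-q'|$. So $\pi(q)\le1/n$ for all $q\in[0,1]$, and $\Lambda_{1/n}\le\Delta$. ∎
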